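# LEAST-CHANGE SECANT UPDATES AND THE JACOBIAN-FREE INTEGRATION OF STIFF DISSIPATIVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit integration with an approximate Jacobian carried across timesteps by Broyden updates is analyzed for dissipative systems on $[0,1]$ whose solution has first and $(p+1)$st derivatives bounded by one. A scheme of any order $p$ is given whose error bound is independent of stiffness and dimension, although its corrector equations are solved only to a fixed relative tolerance. Suppose that, in the Frobenius norm, the Jacobian is Lipschitz continuous along the solution with constant $M\ge1$ and is initially known to within $M$. Then accuracy $\epsilon$ is reached with $O(\epsilon^{-1/p}+M^{2/3})$ function evaluations and no Jacobian evaluations, however large the Jacobian is. For small $\epsilon$, large $M$, and dimension at least $M^{2/3}$, this count is of optimal order among deterministic algorithms, and the term $M^{2/3}$ is necessary even for randomized algorithms with adjoint information. Fixed-coefficient methods with a frozen Jacobian then need order $M$ evaluations.

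**Key words.** least-change secant updates, stiff differential equations, B-convergence, inexact correctors, lower bounds

**AMS(MOS) subject classifications.** 65H10, 65L04, 65Y20

## 1. Introduction.

Stiff initial-value problems

$$u'=f(t,u),\qquad u(0)=u_0\in\mathbf R^n,\qquad 0\le t\le1,\tag{1.1}$$

are normally solved by implicit methods. Each timestep poses a nonlinear system, which is treated by corrector iterations of quasi-Newton type. For the backward Euler method these read

$$x_+=x-(I-hB)^{-1}\{x-u_k-hf(t_{k+1},x)\},$$

where $B\approx f_x$. When only values of $f$ are available, a fresh $B$ costs $n+1$ evaluations. It is therefore attractive to keep $B$ from step to step and to improve it by least-change secant updates.

This is one of the two applications for which Bourji and Walker [1] extended such updates to parameter-dependent systems, the parameter here being time. Their underlying question is what updating gains when the parameter moves. Their analysis is local: the parameter tends to a limit, and the matrices stay near a fixed one. In an integration, the parameter crosses a whole interval, the Jacobian may change by far more than $1/h$, and whatever the corrector leaves undone affects all later steps.

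In this paper we determine what updating achieves over an entire integration. We assume that $f$ is dissipative and that $|u'|\le1$ and $|u^{(p+1)}|\le1$. No bound is placed on the size of $f_x$ or $f_t$. There are three results.

(a) For every $p$, there is a scheme with error $O(h^p)$ whose corrector equations need only be solved to a *fixed relative tolerance*. This requires no smoothness of $f$ beyond continuity (Theorem 4.1).

(b) Let $M\ge1$ bound, in the Frobenius norm, the error of the initial matrix and the Lipschitz constant of $f_x$ along the solution. With projected Broyden updates and $h\le cM^{-2/3}$, the scheme uses $O(1/h)$ evaluations and makes only $O(M^2h^2)$ updates. Accuracy $\epsilon$ thus costs

$$O(\epsilon^{-1/p}+M^{2/3})\tag{1.2}$$

evaluations in every dimension. If $B$ may be reset by differences every $n$ steps, the second term becomes $\min\{M^{2/3},n^{1/4}M^{1/2}\}$ (Theorem 4.2 and Corollary 4.3).

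(c) If $\epsilon\le c\min\{1,(n^{3/2}/M)^{(p+1)/2}\}$, no deterministic algorithm improves the count with resets by more than a constant factor. For large $n$ and $M$, the second term is also necessary for randomized algorithms that may form products with $f_x$ and $f_x^T$ (Theorem 5.1). For large $M$ and small $\epsilon$, fixed-coefficient methods with a frozen Jacobian need order $M$ evaluations (Proposition 5.2).

Results (b) and (c) are proved for all Schatten norms between the Frobenius and operator norms, with the corresponding exponents. We count evaluations and not arithmetic. The constants depend only on $p$, but they have not been optimized, and we report no numerical experiments. The scheme is given in §2 and the secant corrector in §3. The convergence analysis is in §4 and the lower bounds are in §5, with the technical work for both in the Appendix.

Several lines of earlier work are related. Secant updates have been used in stiff solvers by Brown, Hindmarsh, and Walker [3], Grossmann [11], Schlenkrich, Walther, and Griewank [17], and Driscoll et al. [9]. Error bounds independent of stiffness are the subject of B-convergence theory [10], [12], which in its basic form assumes exact correctors. Stopping errors were studied by van Dorsselaer and Spijker [8]. Optimal evaluation counts for nonstiff problems, with constants depending on derivatives of $f$, go back to Kacewicz [15]. We know of no published counterpart of (a) for arbitrary order, or of (1.2).

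The closest work in technique is that of Jiang and Mokhtari [14] on monotone equations. They combine the relative error test of Solodov and Svaiter [18] with a constrained approximate Jacobian that is changed when the test fails, and our corrector follows this pattern. Their steps approximate the backward Euler method, and their goal is an equilibrium rather than a trajectory. Carrying a residual into the next step appears at first order in [16]. Looking beyond the current step was used by Cash [5], and reusing a derivative matrix for $n$ steps was analyzed for optimization in [7].

Our lower bound uses the hidden random matrix idea of Braverman et al. [2]. The randomized two-sided bounds of Dereziński, Epperly, and Meyer [6] use matrices whose order is a high power of the number of products. To control the Frobenius norm we need these two quantities to be proportional, and so we argue differently.

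Our notation is as follows. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. The norm $\|\cdot\|_q$ is the $\ell^q$-norm of the singular values, so $\|\cdot\|_F=\|\cdot\|_2$ is the Frobenius norm. We read $q/(q+1)$ as $1$ when $q=\infty$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

## 2. A general corrector scheme.

Fix integers $p,N\ge1$, and set $h=1/N$ and $t_k=kh$. Let $\mathbf P$ be the space of $\mathbf R^n$-valued polynomials of degree at most $p$, with inner product $\langle X,Y\rangle=\int_0^1X^TY\,d\xi$ and norm $\|\cdot\|$. On step $k$, the variable $\xi$ stands for $(t-t_k)/h$. Let $\xi_0,\dots,\xi_p$ be the Gauss nodes of $[0,1]$. The Gauss rule has positive weights and is exact through degree $2p+1$.

Let $\ell$ be the scalar polynomial of degree $p$ such that $\int_0^1\ell X\,d\xi=X(0)$ for $X\in\mathbf P$. Define

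$$DX=X'+\ell X(0),\qquad (TX)(\xi)=X(\xi+1),$$

and let $T^*$ be the adjoint of $T$. The norms of $D$, $T$, $T^{-1}$, and evaluation at points of $[0,1]$ are bounded in terms of $p$ alone. Define $F_k(X),G_k(X)\in\mathbf P$ by

$$F_k(X)(\xi_i)=hf(t_k+\xi_ih,X(\xi_i)),\qquad G_k(X)=DX-F_k(X).$$

Computing $F_k(X)$ takes $p+1$ evaluations of $f$, which we call a *sweep*. The discontinuous Galerkin method with Gauss quadrature is

$$G_k(Y_k)=\ell\,Y_{k-1}(1),\tag{2.1}$$

and the natural predictor for $Y_k$ is $TY_{k-1}$.

DEFINITION 2.1. Let $\kappa>0$ and $Z,P\in\mathbf P$. We call $X\in\mathbf P$ an *acceptable solution* of $G_k(X)=Z$ from the predictor $P$ if

$$\|G_k(X)-Z\|\le\kappa^2\|X-P\|.$$

We write $\operatorname{corr}(k,Z,P)$ for any such $X$.

*Remark.* Acceptable solutions of (2.1) can be unstable, however small $\kappa$ is. Take $f(t,x)=i\omega x$ on $\mathbf C=\mathbf R^2$, with $w=h\omega>0$ small. A Neumann series gives

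$$Y=(D-iw)^{-1}\ell=\sum_{j\le p}(iw\xi)^j/j!+O(w^{p+1}).$$

Testing $(D-iw)Y=\ell$ with $Y$ gives $|Y(1)|^2=1-|Y(0)-1|^2=1-O(w^{2p+2})$. Hence $\zeta=(1+w^{p+2})Y(1)$ has $|\zeta|>1$. The sequence $Y_k=\zeta^kY$ leaves a residual $O(w^{p+2}|\zeta|^k)$ in (2.1), whereas the leading coefficient of $Y_k-TY_{k-1}$ has modulus at least $cw^{p+1}|\zeta|^k$. For small $w$, each term of this growing sequence is acceptable.

We remove the instability by adding to (2.1) the gradient of the penalty $\frac\kappa2\sum_k\|Y_k-TY_{k-1}\|^2$. This gradient involves $Y_{k+1}$, which we estimate by a tentative step. The corrector residual is merged with the penalty term and passed on to the next step.

ALGORITHM 2.2. Set $Z_0=\ell u_0$ and $\Lambda_0=0$. Starting from the constant polynomial $P_0=u_0$, overwrite $P_0\leftarrow\operatorname{corr}(0,Z_0,P_0)$ a total of $\lceil p\log_2N\rceil$ times. For $k=0,\dots,N-1$, make the following *pass*.

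1. Look ahead: If $k=N-1$, set $\sigma_N=0$. Otherwise, set
$$X_k=\operatorname{corr}(k,Z_k,P_k),\quad X_k^+=\operatorname{corr}(k+1,\ell X_k(1),TX_k),\quad \sigma_{k+1}=X_k^+-TX_k.$$
2. Correct: Set $Y_k=\operatorname{corr}(k,Z_k+\kappa T^*\sigma_{k+1},P_k)$.
3. Carry: Set
$$\Lambda_{k+1}=(T^*)^{-1}\{G_k(Y_k)-Z_k\},\quad Z_{k+1}=\ell Y_k(1)-\Lambda_{k+1},\quad P_{k+1}=TY_k.$$

The output is the piecewise polynomial $\tilde u(t_k+\xi h)=Y_k(\xi)$, with either value taken at a mesh point.

## 3. A specific corrector.

We now obtain acceptable solutions by secant updating. Set

$$\nu=\frac1{16(\|\ell\|^2+1)},\qquad \mathbf V=\{B\in\mathbf R^{n\times n}:h\,x^TBx\le\nu|x|^2\ \text{for all }x\}.$$

Let $\Pi$ be the Frobenius-norm projection onto the closed convex set $\mathbf V$. It lowers to $\nu/h$ those eigenvalues of the symmetric part that exceed $\nu/h$. By Lemma A.1, $D-hB$ is invertible on $\mathbf P$ for every $B\in\mathbf V$. One such matrix $B$ is maintained and shared by all corrector calls.

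ALGORITHM 3.1. To compute $\operatorname{corr}(k,Z,P)$, evaluate $G_k(P)$ and repeat the following.

1. Set $X=P-(D-hB)^{-1}\{G_k(P)-Z\}$ and evaluate $F_k(X)$.
2. For $0\le i\le p$, set $s_i=(X-P)(\xi_i)$ and $y_i=h^{-1}\{F_k(X)-F_k(P)\}(\xi_i)$. If $h|y_i-Bs_i|\le\kappa^2|s_i|$ for every $i$, return $X$.
3. Otherwise, take a pair $(s,y)=(s_i,y_i)$ that fails the test, and overwrite
$$B\leftarrow\Pi\left(B+\frac{(y-Bs)s^T}{s^Ts}\right).\tag{3.1}$$

The nodal values of $G_k(X)-Z$ are $h(Bs_i-y_i)$, so a returned $X$ is acceptable. A failing pair has $s\ne0$. The matrix in parentheses in (3.1) is the first Broyden update [4]. Each call uses two sweeps, plus one for each update it makes.

We consider two ways of initializing $B$, described by a block length $b$. At the start of each block of $b$ passes we set $B=\Pi(B_0)$. The starting calls count as part of pass $0$.

*Without resets.* Here $b=N$, and $B_0$ is a given matrix $A$, possibly zero.

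*With resets.* Here $b=n\le N$. For the block starting at $t_k$, the matrix $B_0$ is the forward-difference approximation of $f_x(t_k,Y_{k-1}(1))$ with increment $h$, where $Y_{-1}(1)=u_0$. All resets together use at most $4N$ evaluations.

## 4. A global convergence analysis.

We assume the following throughout.

BASIC HYPOTHESIS. *The function $f:[0,1]\times\mathbf R^n\to\mathbf R^n$ is continuous and dissipative, that is,*

$$(f(t,x)-f(t,z))^T(x-z)\le0\quad\text{for all }t,x,z.$$

*The solution of* (1.1) *belongs to $C^{p+1}[0,1]$, with $|u'|\le1$ and $|u^{(p+1)}|\le1$.*

THEOREM 4.1. *There is a $\kappa_0>0$, depending only on $p$, such that the following holds under the basic hypothesis. If $0<\kappa\le\kappa_0$, then for every $N$ and every choice of acceptable solutions, the output of Algorithm* 2.2 *satisfies*

$$\sup_{0\le t\le1}|\tilde u(t)-u(t)|\le Ch^p.$$

*Proof.* Combine Theorem A.3 with the interpolation estimate in Lemma A.2. □

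From now on $\kappa=\kappa_0$. To bound the work we need a second hypothesis, with parameters $2\le q\le\infty$ and $M\ge1$.

JACOBIAN HYPOTHESIS. *The function $f$ is continuously differentiable in $x$. With $J(t)=f_x(t,u(t))$, we have $\|J(0)-A\|_q\le M$ and*

$$\|f_x(t',x)-J(t)\|_q\le M(|t'-t|+|x-u(t)|)\quad\text{whenever }|x-u(t)|\le1.$$

The matrix $A$ may be arbitrarily large, as for a discretized differential operator. The case of interest is $Mh\gg1$, in which the Jacobian can drift beyond the range where $A$ is a useful iteration matrix.

THEOREM 4.2. *Assume both hypotheses, and set $\mu=Mh^2b^{1-1/q}$. There is a $\mu_0>0$, depending only on $p$, such that if $\mu\le\mu_0$, then Algorithm* 2.2 *with the corrector of Algorithm* 3.1 *terminates. It makes at most $C\mu^2N$ updates and at most $CN$ evaluations of $f$.*

*In particular, for $q=2$ and no resets, the condition is $Mh^{3/2}\le\mu_0$, and there are at most $CM^2h^2$ updates.*

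*Proof.* We take $\mu_0\le1$ and argue by induction over the corrector calls, assuming that all earlier calls have terminated. The constants $C$ do not depend on $\mu_0$. Let $U_j\in\mathbf P$ interpolate $u(t_j+\xi h)$ at the Gauss nodes.

Every call $\operatorname{corr}(j,Z,P)$ in pass $k$ has $j\in\{k,k+1\}$ and

$$\|P-U_j\|+\|Z-G_j(U_j)\|\le Ch.\tag{4.1}$$

For the starting calls and for the data $(Z_0,P_0)$, this follows from (A.2). For $(Z_k,P_k)$ with $k\ge1$, it follows from Theorem A.3 and Lemma A.2. Then (A.2) gives $\|X_k-U_k\|\le Ch$, which yields (4.1) for the second call. Another application gives $\|\sigma_{k+1}\|\le Ch$, which yields it for the third.

Consider a block that begins with pass $k_0$. Put $\Delta_{k_0}=J(t_{k_0})-B_0$, and put $\Delta_k=J(t_k)-J(t_{k-1})$ for the later passes of the block. Without resets, $\|\Delta_{k_0}\|_q\le M=Mbh$. With resets, Theorem A.3 shows that each column of $\Delta_{k_0}$ has norm at most $CMh$, so $\|\Delta_{k_0}\|_q\le C\sqrt n\,Mh\le CMbh$. In both cases

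$$\sum_k\|\Delta_k\|_q\le CMbh.$$

Let $\hat\Delta_k$ be obtained by keeping at most the $b$ largest singular values of $\Delta_k$, all of them if $b\ge n$ and exactly $b$ otherwise. Then

$$\|\hat\Delta_k\|_F\le b^{1/2-1/q}\|\Delta_k\|_q,\qquad|\Delta_k-\hat\Delta_k|\le b^{-1/q}\|\Delta_k\|_q.$$

For $H_k=B_0+\sum_{j=k_0}^k\hat\Delta_j$ and $\beta_k=h\sum_{j=k_0}^k\|\hat\Delta_j\|_F$, we obtain

$$h|H_k-J(t_k)|\le C\mu,\qquad\beta_k\le C\mu\sqrt b.\tag{4.2}$$

Since $x^TJ(t_k)x\le0$ for all $x$, we have $H_k\in\mathbf V$ if $\mu_0$ is small.

We claim that throughout pass $k$,

$$h\|B-H_k\|_F\le\beta_k,\tag{4.3}$$

and that each update lowers $h^2\|B-H_k\|_F^2$ by at least $\kappa^4/2$. Inequality (4.3) holds at the start of the block because $\Pi$ is nonexpansive. By the triangle inequality, it persists when $k$ increases. It remains to consider an update made while (4.3) holds.

The trial polynomial $X$ satisfies

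$$(D-hB)(X-U_j)=Z-G_j(U_j)+\{F_j(P)-F_j(U_j)-hB(P-U_j)\}.$$

At each node, the expression in braces is $h(\bar J-B)(P-U_j)(\xi_i)$, where $\bar J$ is an average of $f_x$ over points within $Ch$ of $(t_k,u(t_k))$. By (4.2) and (4.3), $h|\bar J-B|\le C\sqrt b$. Lemma A.1 and (4.1) give

$$\|X-U_j\|\le C\sqrt b\,h.$$

The segments from $P(\xi_i)$ to $X(\xi_i)$ therefore lie within $C\sqrt b\,h\le C\sqrt h$ of $u(t_k)$. Since $h^2\le\mu_0$, the Jacobian hypothesis applies at all the points just used if $\mu_0$ is small. As $Mh^2\sqrt b\le\mu$, the failing pair satisfies

$$h|y-H_ks|\le C\mu|s|\le\tfrac14\kappa^2|s|$$

for small $\mu_0$. Set $r=y-Bs$. Failure means $h|r|>\kappa^2|s|$, so $|y-H_ks|\le|r|/4$. Expanding the square gives

$$\Big\|B+\frac{rs^T}{s^Ts}-H_k\Big\|_F^2-\|B-H_k\|_F^2=\frac{2r^T(y-H_ks)-|r|^2}{|s|^2}\le-\frac{|r|^2}{2|s|^2}\le-\frac{\kappa^4}{2h^2}.$$

Projection does not increase the distance to $H_k$, and the claim follows.

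The quantity $h^2\|B-H_k\|_F^2$ starts at no more than $\beta_{k_0}^2$. By (4.3), it rises by at most $\beta_k^2-\beta_{k-1}^2$ on entering pass $k$. The block thus contains at most $2\kappa^{-4}\max_k\beta_k^2\le C\mu^2b$ updates, and in particular the current call terminates. There are at most $2N/b$ blocks and at most $3N+\lceil p\log_2N\rceil$ calls, which gives both counts. □

Define

$$\Psi=\min\{M^{q/(q+1)},\;n^{(1-1/q)/2}M^{1/2}\}.$$

COROLLARY 4.3. *For $0<\epsilon\le1$, there is a deterministic algorithm, using only $u_0$, $A$, and values of $f$, which under both hypotheses has uniform error at most $\epsilon$ and makes at most $C(\epsilon^{-1/p}+\Psi)$ evaluations. It requires no knowledge of $M$ or $q$. Without resets, the same holds with $\Psi$ replaced by $M^{q/(q+1)}$.*

*Proof.* Start with $N=\lceil C\epsilon^{-1/p}\rceil$, and use resets exactly when $n\le N$. If a run makes more than $N$ updates, abandon it and double $N$. Each run costs at most $CN$ evaluations, and a completed run is accurate by Theorem 4.1. Since $b=\min\{n,N\}$, Theorem 4.2 shows that a run is completed once $N\ge C\Psi$. Sum the geometric series of costs. Without resets, use $b=N$ throughout. □

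*Remark.* For $q=2$, the proof of Theorem 4.2 works with $H_k=J(t_k)$. One may then intersect $\mathbf V$ with any affine subspace containing all the $J(t)$, and so impose structure such as sparsity or symmetry.

## 5. Lower bounds.

We now allow any measurable algorithm that chooses its evaluations adaptively and returns a measurable function $\tilde u$. An *evaluation* may return $f(t,x)$, $f_x(t,x)z$, or $f_x(t,x)^Tz$ for chosen $t,x,z$. Arithmetic and storage are free, and the error is $\sup_t|\tilde u(t)-u(t)|$. Set

$$m=\max\{1,(M/n^{1+1/q})^{1/2}\},\qquad n_*=\min\{n,M^{q/(q+1)}\}.$$

Then $\Psi=mn_*$ and $M=m^2n_*^{1+1/q}$. Note that $m=1$ when $n\ge M^{q/(q+1)}$.

THEOREM 5.1. *There are positive constants $c$ and $C_*$, depending only on $p$, with the following property. Let $0<\epsilon\le cm^{-(p+1)}$, and consider the problems in $\mathbf R^n$ that satisfy both hypotheses with $u_0=0$ and $A=0$.*

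(i) *Suppose $\min\{n,M\}\ge C_*$. A randomized algorithm that has error at most $\epsilon$ with probability at least $1/2$ on each problem makes, on some problem, at least $c\Psi$ evaluations in expectation.*

(ii) *A deterministic algorithm that has error at most $\epsilon$ on each problem makes, on some problem, at least $c(\epsilon^{-1/p}+\Psi)$ evaluations.*

*Proof.* Fix a smooth $\phi:\mathbf R\to[0,1]$ with compact support in $(0,1)$ that increases strictly from $0$ to $1$ on $[1/4,1/2]$.

For (i), let $K=\lfloor m\rfloor$ and $d=\lfloor c'n_*\rfloor$, where $c'$ is a small constant. For large $C_*$, Theorem A.6 applies and $2d+2\le n$. Draw independent copies $(S_i,v_i)$, $0\le i<K$, of the pair in that theorem, padded with zeros to dimension $n$. Define

$$f(t,x)=K\phi'(Kt-i)\,S_i(x+av_i),\qquad i/K\le t\le(i+1)/K.$$

This function is smooth, and it is dissipative because $S_i$ is skew-symmetric. On the same interval,

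$$u(t)=a\big(e^{\phi(Kt-i)S_i}-I\big)v_i.$$

Since $|S_i^jv_i|\le1$ for $j\le p+1$, we have $|u^{(j)}|\le CaK^j$ for these $j$. The basic hypothesis therefore holds with $a=c''K^{-(p+1)}$. Moreover $J(0)=0$, and the Lipschitz constant of $f_x$ in $\|\cdot\|_q$ is at most $CK^2d^{1+1/q}$, which is at most $M$ for small $c'$. Our assumption on $\epsilon$ gives $\epsilon\le a\epsilon_1$.

Suppose that the expected cost is at most $c_1dK/4$ on every problem. Averaging over the random problem, we find an $i$ such that the expected number of evaluations in the $i$th open interval is at most $c_1d/4$. By Markov's inequality, with probability at least $1/4$ the algorithm succeeds and makes at most $c_1d$ evaluations there.

Given $v_i$, each of these evaluations can be simulated by one product with $S_i$. The other pairs can be sampled by the simulator, which stops if its budget is exceeded. On success, $v_i+\tilde u/a$ provides $e^{\theta S_i}v_i$ to within $\epsilon_1$ for all $\theta\in[0,1]$. This contradicts Theorem A.6. Since $dK\ge c\Psi$, (i) follows.

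For (ii), we add the usual quadrature argument. Suppose the algorithm makes $Q$ evaluations on $f=0$, and divide $[0,1]$ into $K=2Q+1$ equal intervals. At least half of them have no evaluation time in their interior. For a fixed unit vector $z$, the functions $f=\pm c''K^{-p}\sum_i\phi(Kt-i)z$, summed over these intervals, satisfy both hypotheses and give the same data as $f=0$. Their solutions differ at $t=1$ by at least $cK^{-p}$. Hence $Q\ge c\epsilon^{-1/p}$.

Together with (i), this proves (ii) when $\min\{n,M\}\ge C_*$. Otherwise $\Psi\le C_*m\le C_*\epsilon^{-1/p}$, and the quadrature bound suffices. □

Theorem 5.1 and Corollary 4.3 determine the deterministic complexity up to a constant factor in the stated range. We do not determine it for larger $\epsilon$, nor do we claim that the term $\epsilon^{-1/p}$ is necessary for randomized algorithms.

The secant pairs in (3.1) have no time increment. The extrapolation $T$ takes the place of the column approximating $f_t$ in the nonsquare updates of [1]. In the range of Theorem 5.1, updating that column as well can improve the worst-case count by at most a constant factor. By contrast, adapting $B$ gains a power of $M$ over the following methods.

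Call a method a *fixed-coefficient method* if, when $A=0$, it evaluates $f$ at prescribed times, and each evaluation point and output value is a prescribed scalar linear combination of $u_0$ and previously computed values of $f$. On a prescribed mesh, this covers explicit Runge–Kutta and multistep methods. It also covers linearly implicit and exponential methods with the matrix frozen at $A$, and implicit methods with a prescribed number of chord iterations based on $A$.

PROPOSITION 5.2. *Let $n\ge2$, $M\ge C$, and $\epsilon\le c$. A fixed-coefficient method with error at most $\epsilon$ on all problems satisfying both hypotheses with $A=J(0)=0$ makes at least $cM$ evaluations.*

*Proof.* Applied to $f(t,x)=\phi'(t)Sx$, a method with $Q$ evaluations returns $\pi_t(S)u_0$. Here $\pi_t$ is a polynomial of degree at most $Q$ that is independent of $S$ and $u_0$. Let $S$ be multiplication by $i\omega$ in one coordinate plane, with $|\omega|\le cM$, and take $u_0$ in that plane with $|u_0|=c(1+|\omega|)^{-p-1}$. Both hypotheses hold, so

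$$|\pi_t(i\omega)-e^{i\omega\phi(t)}|\le C\epsilon(1+|\omega|)^{p+1},\qquad|\omega|\le cM.$$

Now take $(S,v)$ from Theorem A.6 with $d=\lfloor c'M\rfloor$, where $c'$ is small enough that the spectrum of $S$ lies in this range. The spectral theorem and the bounds $|S^jv|\le1$ give $|\pi_t(S)v-e^{\phi(t)S}v|\le C\epsilon\le\epsilon_1$ for all $t$. All the vectors $\pi_t(S)v$ can be formed from $Q$ products with $S$. Hence $Q>c_1d$. □

## Appendix.

We first give the stability analysis used in §4, under the basic hypothesis. Through the proof of Theorem A.3, the constants $C$ are independent of $\kappa$.

LEMMA A.1. *If $X,W\in\mathbf P$ satisfy $W(\xi_i)^TX(\xi_i)\le\nu|X(\xi_i)|^2$ for all $i$, then $\|X\|\le\nu^{-1}\|DX-W\|$. In particular, $D-hB$ has an inverse of norm at most $\nu^{-1}$ for $B\in\mathbf V$, and*

$$\|X-Y\|\le\nu^{-1}\|G_k(X)-G_k(Y)\|\quad\text{for all }X,Y\in\mathbf P.\tag{A.1}$$

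*Proof.* This is a weighted coercivity argument of the kind used for Runge–Kutta matrices [12]. We have

$$\langle DX,X\rangle=\tfrac12|X(1)|^2+\tfrac12|X(0)|^2,\qquad\int_0^1(1-\xi)X^TX'\,d\xi=\tfrac12\|X\|^2-\tfrac12|X(0)|^2.$$

With $a=2\|\ell\|^2+2=1/(8\nu)$, it follows that

$$\int_0^1(a-\xi)X^TDX\,d\xi\ge\|\ell\|^2|X(0)|^2+\tfrac12\|X\|^2-\|\ell\|\,|X(0)|\,\|X\|\ge\tfrac14\|X\|^2.$$

The Gauss rule gives $\int_0^1(a-\xi)X^TW\,d\xi\le a\nu\|X\|^2=\frac18\|X\|^2$. Subtracting, we obtain $\frac18\|X\|^2\le a\|X\|\,\|DX-W\|$. □

Recall that $U_k$ interpolates $u(t_k+\xi h)$ at the Gauss nodes. Set $\tau_k=G_k(U_k)-\ell U_{k-1}(1)$, where $U_{-1}(1)=u_0$.

LEMMA A.2. *Each of $\max_{0\le\xi\le1}|U_k(\xi)-u(t_k+\xi h)|$, $\|\tau_k\|$, and, for $k\ge1$, $\|U_k-TU_{k-1}\|$ is at most $Ch^{p+1}$. If $\kappa^2\le\nu/3$ and $X=\operatorname{corr}(k,Z,P)$, then*

$$\|X-U_k\|\le\tfrac12\|P-U_k\|+C\|Z-G_k(U_k)\|.\tag{A.2}$$

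*Proof.* Let $R$ be the Taylor polynomial of degree $p$ of $u(t_k+\xi h)$ at $\xi=0$. By Taylor's theorem, the nodal values of $U_k-R$, of $F_k(U_k)-R'$, and, for $k\ge1$, of $U_{k-1}-T^{-1}R$ have norm at most $h^{p+1}$. This gives the first three bounds. By (A.1) and Definition 2.1,

$$\|X-U_k\|\le\tfrac13(\|X-U_k\|+\|P-U_k\|)+\nu^{-1}\|Z-G_k(U_k)\|,$$

which gives (A.2). □

THEOREM A.3. *There is a $\kappa_0>0$, depending only on $p$, such that if $0<\kappa\le\kappa_0$ and passes $0,\dots,K$ of Algorithm* 2.2 *have been completed, then*

$$\|Y_k-U_k\|+\|\Lambda_{k+1}\|\le Ch^p,\qquad0\le k\le K.$$

*Proof.* Set $e_k=Y_k-U_k$, $\delta_k=Y_k-P_k$, and $E=h^p+\max_{k\le K}\|e_k\|$. Since $\|u_0-U_0\|\le h$, repeated use of (A.2) gives $\|P_0-U_0\|\le Ch^{p+1}$ after the starting calls. With Lemma A.2, this shows that $\|\delta_k\|\le CE$ for $0\le k\le K$.

We first show that $\Lambda_k$ is close to $\kappa\delta_k$ in mean square. Acceptability of $Y_k$ gives

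$$\|\Lambda_{k+1}-\kappa\sigma_{k+1}\|\le C\kappa^2\|\delta_k\|.\tag{A.3}$$

For $k\le\min\{K,N-2\}$, apply (A.1) to $Y_k$ and $X_k$, and use $\|X_k-P_k\|\le\|\delta_k\|+\|Y_k-X_k\|$. For small $\kappa$ this yields

$$\|Y_k-X_k\|\le C\kappa(\|\sigma_{k+1}\|+\|\delta_k\|).\tag{A.4}$$

Applying (A.2) to $X_k^+$ and then using (A.4), we find

$$\|\sigma_{k+1}\|\le C(\|X_k-U_k\|+h^{p+1})\le CE+C\kappa\|\sigma_{k+1}\|.$$

Since also $\sigma_N=0$, we conclude for small $\kappa$ that

$$\|\sigma_{k+1}\|\le CE,\qquad\|\Lambda_{k+1}\|\le C\kappa E,\qquad0\le k\le K.\tag{A.5}$$

Step 3 of the algorithm gives the exact identity

$$G_k(Y_k)=\ell Y_{k-1}(1)-\Lambda_k+T^*\Lambda_{k+1}.\tag{A.6}$$

For $1\le k\le K$, compare this with $\|G_k(X_{k-1}^+)-\ell X_{k-1}(1)\|\le\kappa^2\|\sigma_k\|$, and note that

$$\delta_k-\sigma_k=(Y_k-X_{k-1}^+)-T(Y_{k-1}-X_{k-1}).$$

Then (A.1), (A.3), and (A.4) give

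$$\|\delta_k-\sigma_k\|\le C\kappa(\|\sigma_k\|+\|\sigma_{k+1}\|+\|\delta_{k-1}\|+\|\delta_k\|).\tag{A.7}$$

Fix $j\le K$. Write $[\delta]=(\sum_{k=1}^j\|\delta_k\|^2)^{1/2}$, and similarly for other sequences. The terms $\delta_0$ and $\sigma_{j+1}$ have norm at most $CE$, so (A.7) implies

$$[\delta-\sigma]\le C\kappa([\delta-\sigma]+[\delta]+E).$$

We absorb the first term on the right and use (A.3) to obtain $[\Lambda-\kappa\delta]\le C\kappa^2([\delta]+E)$. For small $\kappa$, it follows that

$$\sum_{k=1}^j\langle\Lambda_k,\delta_k\rangle\ge\kappa[\delta]^2-C\kappa^2([\delta]^2+E^2)\ge-C\kappa^2E^2.\tag{A.8}$$

We now make the energy estimate. Let $z_0=0$ and $z_k=e_{k-1}(1)$ for $k\ge1$. By (A.6),

$$G_k(Y_k)-G_k(U_k)=\ell z_k-\Lambda_k+T^*\Lambda_{k+1}-\tau_k.\tag{A.9}$$

Take the inner product with $e_k$. By dissipativity, the left side is at least $\frac12|z_{k+1}|^2+\frac12|e_k(0)|^2$. Also $\langle\ell z_k,e_k\rangle\le\frac12|z_k|^2+\frac12|e_k(0)|^2$. Summing over $0\le k\le j$ and using $\Lambda_0=0$, we get

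$$\tfrac12|z_{j+1}|^2\le-\sum_{k=1}^j\langle\Lambda_k,e_k-Te_{k-1}\rangle+\langle\Lambda_{j+1},Te_j\rangle-\sum_{k=0}^j\langle\tau_k,e_k\rangle.$$

Here $e_k-Te_{k-1}=\delta_k-(U_k-TU_{k-1})$. Lemma A.2, (A.5), and (A.8) therefore give

$$|z_{j+1}|^2\le C\kappa E^2+Ch^pE.$$

Finally, (A.1), (A.5), and (A.9) give $\|e_k\|\le C(|z_k|+\kappa E+h^{p+1})$. Thus

$$E\le Ch^p+C\sqrt\kappa\,E+C\sqrt{h^pE}.$$

For small $\kappa$ this implies $E\le Ch^p$, and (A.5) completes the proof. □

We turn to the random problem used in §5. A *Gaussian matrix* has independent standard normal entries. We use two standard facts about an $a\times a'$ Gaussian matrix $\Gamma$ (see [13, §10]):

$$\mathbb E|\Gamma|\le\sqrt a+\sqrt{a'},\qquad\mathbb E\operatorname{tr}(\Gamma\Gamma^T)^{-1}=\frac a{a'-a-1}\quad\text{if }a'\ge a+2.\tag{A.10}$$

LEMMA A.4. *For $\lambda>0$, the expected number of the $a$ singular values of an $a\times(a+2)$ Gaussian matrix that are at most $\lambda$ is no more than $2\lambda\sqrt a$.*

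*Proof.* Let $j=\lfloor\lambda\sqrt a\rfloor$. The claim is trivial if $j\ge a$. Otherwise, delete $j$ rows to obtain $\Gamma_1$. By interlacing, the number in question is at most $j+\lambda^2\operatorname{tr}(\Gamma_1\Gamma_1^T)^{-1}$. By (A.10), its expectation is at most $j+\lambda^2a/(j+1)\le2\lambda\sqrt a$. □

A wide matrix has null vectors. The next lemma shows that they are hard to find, by comparison with a tall matrix, which has none.

LEMMA A.5. *Let $c_0=10^{-3}$ and $d\ge10^4$, and let $\Gamma$ be a $d\times(d+2)$ Gaussian matrix. A randomized algorithm making at most $c_0d$ adaptive products with $\Gamma$ and $\Gamma^T$ returns an $x\ne0$ with $\sqrt d\,|\Gamma x|\le c_0|x|$ with probability at most $1/10$.*

*Proof.* By conditioning on its random choices, we may take the algorithm to be deterministic. We let it make one further product, namely $\Gamma x$ for its output $x$.

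We reveal $\Gamma$ gradually. At each moment we have a subspace $\mathbf X\subseteq\mathbf R^{d+2}$, orthonormal vectors $y_1,\dots,y_l\in\mathbf R^d$, and the vectors $r_i=\Gamma^Ty_i$. Conditionally on everything revealed,

$$\Gamma=\sum_{i\le l}y_ir_i^T+\Gamma',$$

where $\Gamma'$ vanishes on $\mathbf X$ and is a Gaussian map from $\mathbf X^\perp$ to $\{y_1,\dots,y_l\}^\perp$. Initially $l=0$ and $\mathbf X=\{0\}$. A requested product that is not already determined becomes so after one of two moves.

For $\Gamma^Ty$, let $y_{l+1}$ be the normalized component of $y$ orthogonal to the $y_i$. Reveal $r_{l+1}$, which is standard normal in $\mathbf X^\perp$.

For $\Gamma x$, let $\hat x$ be the normalized component of $x$ orthogonal to $\mathbf X$. Write $\Gamma'\hat x=\chi y_{l+1}$ with $\chi>0$ and $|y_{l+1}|=1$. Adjoin $\hat x$ to $\mathbf X$, and reveal $y_{l+1}$ and $r_{l+1}=\chi\hat x+\gamma$. Here $\chi^2$ is chi-squared with $d-l$ degrees of freedom, $y_{l+1}$ is uniform on the unit sphere of $\{y_1,\dots,y_l\}^\perp$, and $\gamma$ is standard normal in the new $\mathbf X^\perp$. These three are independent.

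By orthogonal invariance, both moves preserve the stated conditional law. At the end the output $x$ lies in $\mathbf X$, so success is the event

$$x\ne0,\qquad d\sum_i(r_i^Tx)^2\le c_0^2|x|^2.\tag{A.11}$$

Now modify this process by giving each $\chi^2$ four more degrees of freedom. The modified process can be realized by revealing a $(d+4)\times(d+2)$ Gaussian matrix $\tilde\Gamma$ in the same manner, with its own left vectors $\tilde y_i\in\mathbf R^{d+4}$. In a move of the first kind, choose $\tilde y_{l+1}$ orthogonal to its predecessors by any fixed rule. In a move of the second kind, use the same $\hat x$, and draw the vector $y_{l+1}\in\mathbf R^d$ shown to the algorithm independently from its uniform law.

In this realization, $\sum_i(r_i^Tx)^2=|\tilde\Gamma x|^2$ for $x\in\mathbf X$. Lemma A.4, applied to $\tilde\Gamma^T$, shows that (A.11) has probability at most $2c_0\sqrt{(d+2)/d}\le3c_0$ in the modified process.

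The ratio of the chi-squared densities with $k+4$ and $k$ degrees of freedom at $s$ is $s^2/(k(k+2))$. Under the latter law, $\mathbb E(1/s)=1/(k-2)$. By Jensen's inequality, its relative entropy with respect to the former is at most

$$\log\frac{k(k+2)}{(k-2)^2}\le\frac6{k-2}\le\frac{12}d$$

for the values $k=d-l$ that occur. There are at most $c_0d+1$ moves. By the chain rule for relative entropy and Pinsker's inequality, the two processes differ in total variation by at most $(6c_0+6/d)^{1/2}<0.09$. The success probability is therefore less than $0.093$. □

THEOREM A.6. *There are positive constants $c_1,\epsilon_1,d_0$, depending only on $p$, such that for each integer $d\ge d_0$ there is a random pair $(S,v)$ with the following properties. The matrix $S$ is skew-symmetric of order $2d+2$, and always*

$$|S|\le Cd,\qquad|S^jv|\le1\quad(0\le j\le p+1).$$

*Any randomized algorithm that is given $v$ and makes at most $c_1d$ products with $S$ approximates $e^{tS}v$ uniformly on $[0,1]$ to within $\epsilon_1$ with probability at most $1/5$.*

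*Proof.* With $\Gamma$ as in Lemma A.5, set

$$S=\sqrt d\begin{bmatrix}0&-\Gamma^T\\ \Gamma&0\end{bmatrix}\quad\text{on }\mathbf R^{d+2}\oplus\mathbf R^d,\qquad\Omega=(-S^2)^{1/2}.$$

On the first summand, $\Omega$ almost surely has two zero eigenvalues and positive eigenvalues $\omega_1,\dots,\omega_d$. Lemma A.4 gives

$$\mathbb E\,\#\{i:\omega_i\le\lambda\}\le2\lambda.\tag{A.12}$$

Let $L=30d$, and let $r$ be the largest odd integer with $4(p+3)r\le c_0d$. For large $d$, the number $C_1=L/r$ is bounded in terms of $p$. The function

$$g(\omega)=\frac{\sin(r\arcsin(\omega/L))}{r\omega/L}$$

is an even polynomial of degree $r-1$. It satisfies $g(0)=1$ and $|g(\omega)|\le\min\{1,C_1/|\omega|\}$ on $[-L,L]$. Applying $g(\Omega)$ takes fewer than $r$ products with $S$.

Let $w$ be an independent standard normal vector in the first summand, and set $v=g(\Omega)^{p+2}w$. Let $z$ be the common projection of $v$ and $w$ onto $\ker S$. If $|S|\le L$ and $j\le p+1$, then

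$$\mathbb E\big(|S^jv|^2\mid\Gamma\big)\le2+C_1^{2j}\sum_i\min\{1,C_1^2/\omega_i^2\}.$$

By (A.12), the last sum has expectation at most $\int_0^12C_1s^{-1/2}\,ds=4C_1$. Hence, for a suitable $C_2$ depending only on $p$, the event

$$\mathcal E=\Big\{|S|\le L,\ \ \min_i\omega_i\ge\tfrac1{20},\ \ |z|\ge\tfrac14,\ \ \max_{0\le j\le p+1}|S^jv|\le C_2\Big\}$$

has probability at least $1/2$. Indeed, each successive condition removes probability at most $1/10$. This follows from (A.10), from (A.12), from the fact that $|z|^2$ is chi-squared with two degrees of freedom, and from Markov's inequality, respectively.

Set $c_1=c_0/4$ and $\rho=\min\{1/8,c_0/(8C_1)\}$. Choose $t_*\ge1$ and $\epsilon'>0$, depending only on $p$, so that $\epsilon'+40C_2/t_*\le\rho$. Suppose that $\mathcal E$ holds and that an algorithm with at most $c_1d$ products approximates $e^{tS}v$ to within $\epsilon'$ on $[0,t_*]$. The spectral theorem gives

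$$\Big|\frac1{t_*}\int_0^{t_*}e^{tS}v\,dt-z\Big|\le\frac{2|v|}{t_*\min_i\omega_i}\le\frac{40C_2}{t_*}.$$

Average the algorithm's output over $[0,t_*]$, and let $x_0$ be the component of this average in the first summand. Then $|x_0-z|\le\rho$. The vector $x=g(\Omega)x_0$ satisfies $|x|\ge|z|-\rho\ge1/8$ and

$$\sqrt d\,|\Gamma x|=|\Omega g(\Omega)(x_0-z)|\le C_1\rho\le c_0|x|.$$

Forming $v$, running the algorithm, and forming $x$ take at most $2(p+3)r+2c_1d\le c_0d$ products with $\Gamma$ and $\Gamma^T$. By Lemma A.5, the probability that $\mathcal E$ holds and the algorithm succeeds is at most $1/10$. Conditionally on $\mathcal E$, the success probability is therefore at most $1/5$.

To finish, condition on $\mathcal E$, replace $S$ by $t_*S$ and $v$ by $v/(C_2t_*^{p+1})$, and take $\epsilon_1=\epsilon'/(C_2t_*^{p+1})$. □
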